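\documentclass[10pt]{article}
\usepackage{amssymb, amsmath, amsthm, geometry, enumerate, hyperref}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\APD}[1]{\textup{s-APD}$(#1)$}

\title{Fixed-step Pigou-Dalton transfers, anonymity\\ and generalized Sidon sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended Gini index of Dubey and Laguzzi is a social welfare function on $Y^\N$ that satisfies anonymity and the fixed-step asymptotic Pigou-Dalton principle when the utility domain $Y\subset\R$ is finite.
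We determine all domains on which a function with these two properties exists.
For each step $h\geq 2$, it exists if and only if $Y$ is a generalized Sidon set, that is, the number of ways to write a real number as a sum of two elements of $Y$ is bounded.
The existence proof uses the axiom of choice.
For Borel $Y$, a Borel function exists if and only if there is a bound on the number of successive transfers among $h$ individuals.
Both existence and non-existence occur for subsets of $[0,1]$ of order type $\omega$, which settles the question of Dubey and Laguzzi on well-ordered domains.

\medskip
\noindent \emph{Keywords:} Anonymity, Extended Gini index, Pigou-Dalton transfer principle, Sidon set, Social welfare function.

\noindent \emph{Journal of Economic Literature} Classification Numbers: C65, D63, D71.
\end{abstract}

\section{Introduction}\label{s1}

The Gini index of a finite population falls whenever income passes from a richer to a poorer person without reversing their ranks.
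\citet{DL20} carried the index over to infinite utility streams whose entries lie in a finite set $Y$.
In this paper we ask for which sets $Y\subseteq\R$ there is a social welfare function with the same equity properties, and we give a necessary and sufficient condition.

Two axioms are involved.
The procedural one is anonymity \citep{Diamond}: exchanging the utilities of two generations leaves social welfare unchanged.
The consequentialist one is a version of the transfer principle of \citet{Pigou} and \citet{Dalton}.
Time is cut into blocks of $h$ generations, and welfare must rise when transfers are made within blocks and the generations taking part have positive asymptotic density.
This is the \emph{fixed-step asymptotic Pigou-Dalton principle}, and $h$ is its step.

\citet[Proposition 1]{DL20} show that the two axioms are representable when $Y$ is finite.
They announce, without proof, that representation fails for one particular infinite domain, and they ask what happens when $Y$ is infinite and well-ordered.
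For neighbouring axioms the answer to such questions depends only on the size or the order type of $Y$.
Anonymity and weak Pareto are representable exactly when $Y$ has no subset ordered like the integers \citep{DM11}.
With asymptotic Pareto axioms the condition is that $Y$ be finite \citep{Petri,DLR21}.
Conditions on size and order type also govern the generalized equity axioms of \citet{DL21}.
More recently, \citet{DL26} studied transfers between just two generations.
They obtained explicit orders on well-ordered domains and social welfare functions on countable domains, and they pointed out that the additive structure of $Y$ matters for the Pigou-Dalton principle.
Those results do not cover infinitely many simultaneous transfers.

For the fixed-step principle the answer turns out to be additive.
Let $L_n(Y)$ be the supremum of the number of successive transfers that $n$ individuals can make while all their utilities stay in $Y$.
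We prove the following for every step $h\geq2$.
\begin{enumerate}[1)]
\item A social welfare function satisfying the two axioms exists if and only if $L_2(Y)<\infty$, that is, if and only if $Y$ is a generalized Sidon set (Theorem \ref{T1}). This is our main result. Its positive half uses the axiom of choice.
\item For Borel $Y$, a Borel function exists if and only if $L_h(Y)<\infty$. When this fails, there is not even a universally measurable social welfare order satisfying the axioms (Theorem \ref{T2}).
\item On finite domains the extended Gini index has two further properties: it works for all steps at once, and it is invariant under the L\'evy group of permutations. A social welfare function with both properties exists if and only if $\sup_n L_n(Y)/n<\infty$ (Theorem \ref{T3}).
\end{enumerate}
Finite sets meet all three conditions, so each theorem extends the existence result of \citet{DL20}.
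Theorem \ref{T1} also proves the impossibility they announced.
Proposition \ref{P1} separates the conditions by subsets of $[0,1]$ of order type $\omega$, so well-ordering neither guarantees nor prevents representation.
Proposition \ref{P2} shows that in Theorem \ref{T1} the function cannot in general be chosen independently of $h$.

Several of our tools come from earlier work.
Non-representability is deduced from the disjoint-interval argument of \citet{BM03}.
Defining welfare relative to a chosen member of each equivalence class of streams goes back to \citet{BM07}; \citet{Alcantud} and \citet{Sakamoto} used it for two-generation transfers, and \citet{DL26} also work class by class.
Lower limits of averages were used by \citet{Petri}, and our non-measurability proof follows the strategy of \citet{Zame}.
The main new observation is that a bound on $L_2(Y)$ bounds the degrees in the graph of transfers among $h$ individuals.
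This lets us rescale the Gini index of each block so that transfers have a uniformly positive effect.

Section \ref{s2} fixes notation, and Section \ref{s3} describes the transfer principle and the numbers $L_n(Y)$.
The results and their proofs are in Section \ref{s4}.
Section \ref{s5} concludes.

\section{Preliminaries}\label{s2}

\subsection{Notation and density}
We write $\N=\{1,2,\dots\}$.
The lower asymptotic density of $S\subseteq\N$ is $\underline d(S)=\liminf_n |S\cap[1,n]|/n$.
When the limit exists, it is the density $d(S)$.
A \emph{pairing function} is a partial function $\alpha:\N\to\N$ with $\alpha(\alpha(k))=k$ for all $k\in\dom(\alpha)$.

Given $h\ge 2$, the $n$th \emph{block} is the set $\{(n-1)h+1,\dots,nh\}$.
A pairing function has \emph{step} $h$ if $k$ and $\alpha(k)$ always lie in the same block.
If $S\subseteq\N$ and $S^*$ is the set of indices of the blocks that meet $S$, then
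\begin{equation}\label{blocks}
\tfrac1h\,|S\cap[1,Nh]|\;\le\; |S^*\cap[1,N]|\;\le\; |S\cap[1,Nh]| .
\end{equation}
Hence $\underline d(S^*)\geq\underline d(S)$, and $d(S)=0$ implies $d(S^*)=0$.

\subsection{Social welfare orders}
The utility domain is a non-empty set $Y\subseteq\R$, and $X=Y^\N$ is the set of utility streams.
We write $x[n]\in Y^h$ for the restriction of $x\in X$ to the $n$th block.

A \emph{social welfare relation} (SWR) is a reflexive and transitive relation $\succsim$ on $X$, with symmetric part $\sim$ and asymmetric part $\succ$.
A complete SWR is a \emph{social welfare order} (SWO).
A \emph{social welfare function} (SWF) is a map $W:X\to\R$.
It satisfies an axiom if the order given by $W(x)\ge W(y)$ does.
For Borel $Y$, an SWO is \emph{universally measurable} if, as a subset of $X\times X$, it is measurable for the completion of every Borel probability measure.

The following lemma is the argument of \citet{BM03}.

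\begin{lemma}\label{L1}
Suppose that an SWO admits streams $x^t,y^t$, $0<t<1$, with $x^t\prec y^t\prec x^{t'}$ whenever $t<t'$. Then no SWF represents it.
\end{lemma}
\begin{proof}
Otherwise the intervals $(W(x^t),W(y^t))$ would be non-empty and pairwise disjoint. There are uncountably many of them, and each contains a rational number.
\end{proof}

\subsection{Anonymity axioms}
\begin{definition}
(Anonymity, AN): $x\sim y$ whenever $y$ results from $x$ by exchanging two coordinates.
\end{definition}

A permutation $\pi$ of $\N$ belongs to the \emph{L\'evy group} if $|\{k\le n:\pi(k)>n\}|/n\to0$; see \citet{BO}.
For such $\pi$, the set $\{1,\dots,n\}$ and its image differ in $o(n)$ elements.
The next axiom implies AN and is used only in Theorem \ref{T3}.
Related extensions of anonymity are studied by \citet{Lauwers} and \citet{Petri}.

\begin{definition}
(L\'evy anonymity, LA): $x\sim x\circ\pi$ for every $x\in X$ and every $\pi$ in the L\'evy group.
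\end{definition}

\section{Fixed-step Pigou-Dalton transfer principles}\label{s3}

A \emph{transfer} in $Y$ is a change $(a,d)\to(b,c)$ with
\[
a,b,c,d\in Y,\qquad a<b<c<d,\qquad a+d=b+c .
\]
For profiles $u,v\in Y^n$, we write $u\to v$ if two coordinates, taken in a suitable order, undergo a transfer and the others are unchanged.
For streams, we write $x\to_\alpha y$ if every pair $\{k,\alpha(k)\}$ undergoes a transfer and $x_k=y_k$ for $k\notin\dom(\alpha)$.

\begin{definition}
(Fixed-step asymptotic Pigou-Dalton with step $h$, \APD{h}): if $x\to_\alpha y$ for a pairing function $\alpha$ of step $h$ with $d(\dom(\alpha))>0$, then $x\prec y$.
\end{definition}

The axiom s-APD of \citet{DL20} requires this for one step $h$.
A block of length one admits no transfer, so we always take $h\geq 2$.
With the \emph{Gini sum} $G(u)=\sum_{i,j}|u_i-u_j|$, their extended Gini index is
\begin{equation}\label{gini}
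-\liminf_{N\to\infty}\ \frac{G(x_1,\dots,x_{Nh})}{(Nh)^2}.
\end{equation}
On a bounded domain it does not depend on $h$, and it satisfies LA.

To see what matters on infinite domains, compare
\[
(0,9)\to(1,8)\to(2,7)\qquad\text{with}\qquad (0,5,9)\to(1,4,9)\to(1,5,8)\to(2,5,7)\to(2,5.5,6.5).
\]
In the first sequence any number of successive transfers amounts to a single one.
In the second this is not so.
Since transitivity allows only finitely many applications of \APD{h}, long sequences of the first kind constrain an SWF much more than those of the second kind.

\begin{definition}
A \emph{chain} of length $\ell$ in $Y^n$ is a sequence $u^0\to u^1\to\dots\to u^\ell$.
We denote by $L_n(Y)\in\{0,1,\dots,\infty\}$ the supremum of the lengths of chains in $Y^n$.
\end{definition}

Adding an individual with constant utility shows that $L_n(Y)$ is non-decreasing in $n$.
The condition $L_2(Y)<\infty$ is familiar in additive number theory; see \citet{OBryant}.

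\begin{definition}
$Y$ is a \emph{generalized Sidon set} if there is $g\in\N$ such that every $s\in\R$ has at most $g$ representations $s=a+b$ with $a,b\in Y$ and $a<b$.
\end{definition}

Call $u,v\in Y^n$ \emph{neighbours} if $u\to v$ or $v\to u$.

\begin{lemma}\label{L2}
\begin{enumerate}[(a)]
\item $Y$ is a generalized Sidon set if and only if $L_2(Y)<\infty$. In a chain in $Y^2$, we have $u^i\to u^j$ for all $i<j$.
\item Every $u\in Y^n$ has at most $\binom n2L_2(Y)$ neighbours.
\item If $u\to v$, then $G(v)<G(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Distinct pairs $(a,b)$ with $a<b$ and the same sum are strictly nested, and the inner pair results from the outer one by a transfer.
So $\ell+1$ representations of one number form a chain of length $\ell$.
Conversely, a chain of length $\ell$ in $Y^2$ consists of $\ell+1$ nested pairs with one sum.
This proves (a).

A transfer between $i$ and $j$ preserves their total utility and their strict ranking.
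So for each pair $\{i,j\}$ there are at most $L_2(Y)$ neighbours, which proves (b).

For a transfer $(a,d)\to(b,c)$ we have $c-b<d-a$.
By convexity, $|b-t|+|c-t|\le|a-t|+|d-t|$ for every $t\in\R$.
Summing over the other individuals gives (c).
\end{proof}

\section{Representation of anonymous fixed-step equitable relations}\label{s4}

The proofs of Theorems \ref{T1} and \ref{T2} set aside a sparse family of blocks.
Let $A\subset\N$ be the set of non-squares, so that $d(A)=1$, and let $Q=\Q\cap(0,1)$.
Fix a bijection $\kappa:A\times Q\to\N\setminus A$.
Each block $n\in A$ then has infinitely many \emph{spare blocks} $\kappa(n,q)$, and all the spare blocks together have density zero.

\subsection{The characterization}

\begin{theorem}\label{T1}
Let $Y\subseteq\R$ and $h\geq2$.
There is an SWF on $Y^\N$ satisfying AN and \APD{h} if and only if $Y$ is a generalized Sidon set.

In that case $W$ can be chosen so that it is unaffected by changes on a set of generations of density zero, and so that $W(x)<W(y)$ whenever $x\to_\alpha y$ for some $\alpha$ of step $h$ with $\underline d(\dom(\alpha))>0$.
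\end{theorem}

\begin{proof}
\emph{Sufficiency.}
Let $L_2(Y)<\infty$ and put $D=1+\binom h2L_2(Y)$.
Let $\rho(u,v)\in\{0,1,\dots,\infty\}$ be the distance between $u,v\in Y^h$ in the undirected graph that joins neighbours.
By Lemma \ref{L2}(b), at most $D^r$ profiles lie at distance $r$ from a given one.
For $u,\zeta\in Y^h$ define
\begin{equation}\label{w}
w(u\mid\zeta)=\sum_{\substack{v\in Y^h:\ \rho(v,\zeta)<\infty\\ G(v)>G(u)}}(2D)^{-\rho(v,\zeta)} .
\end{equation}
This is a weighted count of the profiles that are more unequal than $u$, with most of the weight near $\zeta$.
We have $0\le w\le\sum_{r\geq0}2^{-r}=2$.

If $G(u')<G(u)$, then every term of $w(u\mid\zeta)$ also occurs in $w(u'\mid\zeta)$.
If moreover $\rho(u,\zeta)<\infty$, the latter sum has the additional term $v=u$.
Therefore
\begin{equation}\label{gap}
G(u')<G(u)\quad\Longrightarrow\quad w(u'\mid\zeta)\geq w(u\mid\zeta)+(2D)^{-\rho(u,\zeta)},
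\end{equation}
where $(2D)^{-\infty}=0$.

For streams $x$ and $y$, write $x\approx y$ if there is $r\in\N$ such that $\{n:\rho(x[n],y[n])>r\}$ has density zero.
By the triangle inequality, $\approx$ is an equivalence relation.
Choose one stream from each class.
If $z$ is the stream chosen from the class of $x$, put
\begin{equation}\label{W}
W(x)=\liminf_{N\to\infty}\frac1N\sum_{n=1}^N w\big(x[n]\ \big|\ z[n]\big).
\end{equation}

Suppose that $x$ and $y$ differ on a set of density zero.
By \eqref{blocks}, they differ in a set of blocks of density zero.
So $x\approx y$, and $W(x)=W(y)$ because $w$ is bounded.
In particular $W$ satisfies AN.

Now let $x\to_\alpha y$, where $\alpha$ has step $h$ and $\delta=\underline d(\dom(\alpha))>0$.
Each block undergoes at most $h/2$ transfers, so $x\approx y$, and the same $z$ is used for both streams.
Choose $r$ such that $E=\{n:\rho(x[n],z[n])>r\}$ has density zero.
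Let $S$ be the set of indices of the blocks that meet $\dom(\alpha)$.
For $n\notin S$ we have $x[n]=y[n]$.
For $n\in S$, Lemma \ref{L2}(c) gives $G(y[n])<G(x[n])$.
By \eqref{gap},
\[
\sum_{n=1}^N w(y[n]\mid z[n])\;\geq\;\sum_{n=1}^N w(x[n]\mid z[n])+(2D)^{-r}\,\big|(S\setminus E)\cap[1,N]\big| .
\]
By \eqref{blocks}, $\underline d(S\setminus E)\geq\delta$.
Hence $W(y)\geq W(x)+(2D)^{-r}\delta>W(x)$.

\medskip
\emph{Necessity.}
Let $L_2(Y)=\infty$, and consider any SWO satisfying AN and \APD{h}.
For each $n\in A$, take a chain of length $n$ in $Y^2$ and append $h-2$ constant coordinates.
We obtain $c^n_0,\dots,c^n_n\in Y^h$ such that, by Lemma \ref{L2}(a), $c^n_i\to c^n_j$ whenever $i<j$.
We shall use the following consequence of \APD{h}.
\begin{itemize}
\item[$(*)$] Suppose that $y$ is obtained from $x$ by replacing some blocks $c^n_i$ with blocks $c^n_j$, $j>i$, and that the replaced blocks have density one. Then $x\prec y$.
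\end{itemize}
Indeed, the function that pairs the first two generations of each replaced block has step $h$, and its domain has density $2/h$.

For $0<t<1$, define $x^t$ and $y^t$ by setting, for $n\in A$ and $q\in Q$,
\[
x^t[n]=c^n_{\lfloor tn\rfloor},\qquad y^t[n]=c^n_{\lfloor tn\rfloor+1},\qquad
x^t[\kappa(n,q)]=y^t[\kappa(n,q)]=\begin{cases}c^n_n&\text{if }q<t,\\ c^n_0&\text{if }q\geq t.\end{cases}
\]
By $(*)$, $x^t\prec y^t$.

Let $t<t'$.
Fix $q\in Q$ with $t<q<t'$, and $N$ with $N(t'-t)\geq2$.
In $y^t$, exchange the blocks $n$ and $\kappa(n,q)$ for every $n\in A$ with $n\le N$, and call the result $\tilde y$.
This is a finite permutation, so $\tilde y\sim y^t$.
Compare $\tilde y$ with $x^{t'}$ block by block.
\begin{itemize}
\item For $n\in A$ with $n\le N$, we have $\tilde y[n]=c^n_0$ and $x^{t'}[\kappa(n,q)]=c^n_n$. So in both exchanged blocks, $x^{t'}$ is at least as far along the chain as $\tilde y$.
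\item In every other spare block, either the two streams agree, or $\tilde y$ has $c^n_0$ and $x^{t'}$ has $c^n_n$.
\item For $n\in A$ with $n>N$, we have $\lfloor tn\rfloor+1<\lfloor t'n\rfloor$, so $x^{t'}$ is strictly further along the chain.
\end{itemize}
By $(*)$, $\tilde y\prec x^{t'}$.
Thus $x^t\prec y^t\prec x^{t'}$, and by Lemma \ref{L1} the order is not representable.
\end{proof}

\begin{remark}
No SWF exists if $Y$ contains arbitrarily long arithmetic progressions.
In particular none exists on the well-ordered domain $Y=\N$.
None exists if $Y$ contains all the numbers $\frac12\pm\frac1{k+1}$, $k\in\N$, since $1$ then has infinitely many representations.
This is the statement announced in \citet[Proposition 2]{DL20}.

On the other hand, let $S\subset[0,\frac14]$ be uncountable and linearly independent over $\Q$, and put $Y=S\cup(S+\frac34)$.
Every number has at most two representations, so an SWF exists.
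Here every utility level takes part in a transfer, since $(s,s'+\frac34)\to(s',s+\frac34)$ for $s<s'$ in $S$.
\end{remark}

\subsection{Explicit representation}

Formula \eqref{W} depends on a choice of representatives.
The next theorem determines when a Borel function is available, and here the step matters.

\begin{theorem}\label{T2}
Let $Y\subseteq\R$ be a Borel set and $h\geq2$. The following are equivalent.
\begin{enumerate}[(i)]
\item $L_h(Y)<\infty$.
\item There is a Borel SWF satisfying AN and \APD{h}.
\item There is a universally measurable SWO satisfying AN and \APD{h}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii).
For $u\in Y^h$, let $\lambda(u)\le L_h(Y)$ be the greatest length of a chain starting at $u$.
Define
\begin{equation}\label{Wl}
W(x)=\liminf_{N\to\infty}\Big(-\frac1N\sum_{n=1}^N\lambda(x[n])\Big).
\end{equation}
Since $\lambda$ is bounded, $W$ is real-valued and satisfies AN.
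Each transfer lowers $\lambda$ by at least one.
So if $x\to_\alpha y$ and $\alpha$ has step $h$, then \eqref{blocks} gives $W(y)\geq W(x)+\underline d(\dom(\alpha))$.

To see that $W$ is Borel, let $\Lambda_k=\{u:\lambda(u)\geq k\}$, so that $\Lambda_0=Y^h$.
The set $\Lambda_{k+1}$ is the projection of $\{(u,v):u\to v,\ v\in\Lambda_k\}$ onto the first factor.
The sections of this set are finite, by Lemma \ref{L2}(b) and $L_2(Y)\le L_h(Y)$.
By the Lusin-Novikov theorem, a Borel subset of a product of standard Borel spaces with countable sections has a Borel projection \citep[Theorem 18.10]{Kechris}.
By induction every $\Lambda_k$ is Borel, and hence so is $W$.

\medskip
(ii) $\Rightarrow$ (iii). The order represented by a Borel function is Borel.

\medskip
(iii) $\Rightarrow$ (i).
Suppose that $L_h(Y)=\infty$ and that $\succsim$ is as in (iii).
For $n\in A$, let $C_n\subset Y^h$ be the set of profiles in a chain of length $n^2-1$.
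By Lemma \ref{L2}(c), $|C_n|=n^2$.
Let $\Omega$ be the compact set of streams whose block $n$ and spare blocks $\kappa(n,q)$ lie in $C_n$, for every $n\in A$.
Let $P$ be the probability measure on $\Omega$ under which the blocks are independent and uniformly distributed.
Put $\mu=P\otimes P$.
Both measures are taken to be completed.

We first show that $B=\{(x,y)\in\Omega^2:x\succ y\}$ is null, by the argument of the zero-one law of \citet{HS}.
Given $\e>0$, choose an event $B_0$ with $\mu(B\triangle B_0)<\e$ that depends only on the blocks of $x$ and $y$ in a finite index set $F$.
Each $C_n$ is used in infinitely many blocks.
So we can exchange the indices in $F$ with distinct indices outside $F$ that use the same sets $C_n$.
Let $\sigma:\Omega^2\to\Omega^2$ perform these exchanges in both streams.
Then $\sigma$ preserves $\mu$, the events $B_0$ and $\sigma B_0$ are independent, and $\sigma B=B$ by AN.
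Therefore
\[
|\mu(B)-\mu(B_0)^2|=|\mu(B\cap\sigma B)-\mu(B_0\cap\sigma B_0)|\le2\e .
\]
Letting $\e\to0$ gives $\mu(B)\in\{0,1\}$.
The set $\{(x,y)\in\Omega^2:y\succ x\}$ is disjoint from $B$ and has the same measure, so both sets are null.
By completeness of the order, $x\sim y$ for $\mu$-almost all pairs.
By Fubini's theorem, there is $z\in\Omega$ such that $x\sim z$ for $P$-almost all $x$.

Let $U$ be the set of $x\in\Omega$ such that no $x[n]$, $n\in A$, is the last profile of its chain.
Define $U'$ in the same way with the first profile.
Then
\[
P(U)=P(U')=\prod_{n\in A}(1-n^{-2})\geq\tfrac12 .
\]
Let $T:U\to U'$ move every block $n\in A$ one place along its chain and leave the spare blocks unchanged.
Conditionally on $U$, or on $U'$, the blocks are still independent and uniform on their possible values.
So $T$ is a measure-preserving bijection.
Hence $x\sim z\sim Tx$ for almost every $x\in U$.
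But $Tx$ results from $x$ by one transfer in each block of a set of density one, so \APD{h} gives $x\prec Tx$.
This is a contradiction.
\end{proof}

Every well-ordered subset of $\R$ is countable, so Theorem \ref{T2} applies to it.
For $h=2$, the conditions in Theorems \ref{T1} and \ref{T2} coincide.
For $h\geq3$ they do not, as Proposition \ref{P1} will show.

\subsection{One index for all steps}

We now ask for a function that, like the index \eqref{gini} on a finite domain, satisfies LA and works for every step.

\begin{theorem}\label{T3}
Let $Y\subseteq\R$ and $h\geq2$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\sup_nL_n(Y)/n<\infty$.
\item There is a bounded function $\phi:Y\to\R$ such that $\phi(b)+\phi(c)\geq\phi(a)+\phi(d)+1$ for every transfer $(a,d)\to(b,c)$ in $Y$.
\item There is an SWF satisfying LA and \APD{k} for all $k\geq2$.
\item There is an SWR satisfying LA and \APD{h}.
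\end{enumerate}
\end{theorem}

\begin{proof}
The \emph{histogram} of a finite list of utility levels is the vector in $\ell^1(Y)$ that counts how often each level occurs.
Let $\delta_a$ be the histogram of the single level $a$.

\medskip
(i) $\Rightarrow$ (ii).
Choose $C>0$ with $L_n(Y)\le Cn$ for all $n$.
We may assume that $Y$ admits a transfer.
The \emph{effect} of $(a,d)\to(b,c)$ is the vector $\delta_b+\delta_c-\delta_a-\delta_d$.

Take any $\ell\geq1$ transfers, with repetitions allowed.
Let $H$ be the histogram of their $2\ell$ initial levels, and let $\Delta$ be the sum of their effects.
The positive and negative parts $\Delta^+$ and $\Delta^-$ have the same total mass $m=\|\Delta\|_1/2$.
A population whose histogram is at least $H$ can make all $\ell$ transfers on disjoint pairs, and this round adds $\Delta$ to its histogram.

For $K\in\N$, start with $2\ell+Km$ individuals and the histogram $H+K\Delta^-$.
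After $j\le K$ rounds the histogram is
\[
H+(K-j)\Delta^-+j\Delta^+\geq H .
\]
So $K$ rounds are possible, and $K\ell\le C(2\ell+Km)$.
Letting $K\to\infty$ gives $\ell\le Cm$, that is, $\|\Delta/\ell\|_1\geq2/C$.

Thus every rational convex combination of effects has norm at least $2/C$.
By continuity, so has every convex combination.
The Hahn-Banach theorem separates the convex hull of the effects from the open ball of radius $2/C$.
It yields $\psi\in\ell^\infty(Y)$ of norm one whose inner product with each effect is at least $2/C$.
Take $\phi=C\psi/2$.

\medskip
(ii) $\Rightarrow$ (iii).
Define
\begin{equation}\label{Wphi}
W(x)=\liminf_{n\to\infty}\frac1n\sum_{i=1}^n\phi(x_i).
\end{equation}
Since $\phi$ is bounded, a permutation in the L\'evy group changes the sum by $o(n)$.
So $W$ satisfies LA.
Let $x\to_\alpha y$, where $\alpha$ has step $k$.
For every multiple $n$ of $k$,
\[
\sum_{i=1}^n\phi(y_i)\geq\sum_{i=1}^n\phi(x_i)+\tfrac12|\dom(\alpha)\cap[1,n]| .
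\]
The lower limit in \eqref{Wphi} can be computed along the multiples of $k$, again because $\phi$ is bounded.
Hence $W(y)\geq W(x)+\frac12\underline d(\dom(\alpha))$.

\medskip
(iii) $\Rightarrow$ (iv) is immediate.

\medskip
(iv) $\Rightarrow$ (i).
Suppose that (i) fails, and fix $e\in Y$.
For each $k$ there are $n_k$ and a chain in $Y^{n_k}$ of length $\ell_k\geq kn_k$.
We form two lists $U_k$ and $V_k$, each made of $\ell_k$ blocks of length $h$.
If the $i$th transfer of the chain is $(a,d)\to(b,c)$, then the $i$th block of $U_k$ is $(a,d,e,\dots,e)$ and that of $V_k$ is $(b,c,e,\dots,e)$.

The histograms of $V_k$ and $U_k$ differ by the sum of the effects of these transfers.
That sum is the difference between the histograms of the last and first profiles of the chain, so its norm is at most $2n_k$.
We can therefore \emph{mark} at most $n_k$ entries of each list so that the unmarked entries of $V_k$ are a rearrangement of those of $U_k$.

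Let $Z$ be the countable set of levels that occur in these lists.
Let $(z_j)$ be a sequence in $Z$ that takes each value infinitely often.
Choose $k(j)\to\infty$ so slowly that $\ell_{k(j)}/j\to0$.
We build $x$ and $y$ from consecutive segments.
The $j$th segment of $x$ is $U_{k(j)}$ followed by the block $(z_j,\dots,z_j)$.
The $j$th segment of $y$ is $V_{k(j)}$ followed by the same block.
All entries of these added blocks are marked.

The $j$th segment has length $o(j)$, so the segment containing generation $n$ has length $o(n)$.
The proportion of marked entries in the $j$th segment tends to zero.
It follows that the marked entries of each stream have density zero.
In particular the added blocks have density zero, and \APD{h} gives $x\prec y$.

Every level in $Z$ occurs infinitely often among the marked entries of each stream.
So there is a permutation $\pi$ with $y=x\circ\pi$ that matches marked entries with marked entries, and matches unmarked entries within their own segments.
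If $i\le n<\pi(i)$, then either $i$ is marked in $y$ or $i$ lies in the segment containing $n$.
There are $o(n)$ such $i$, so $\pi$ belongs to the L\'evy group.
Then LA gives $x\sim y$, a contradiction.
\end{proof}

On a finite domain, (ii) holds with $\phi(y)=-Ky^2$ for large $K$, because every transfer satisfies $a^2+d^2-b^2-c^2=2(b-a)(c-a)>0$.

\subsection{Well-ordered domains}

\begin{proposition}\label{P1}
For each of the following conditions there is a set $Y\subset[0,1]$ of order type $\omega$ that admits infinitely many transfers and satisfies the condition.
\begin{enumerate}[(a)]
\item $L_n(Y)\le n$ for all $n$.
\item $L_n(Y)=\binom n2$ for all $n\geq3$.
\item $L_h(Y)<\infty$ and $L_{h+1}(Y)=\infty$, where $h\geq2$ is given.
\item $L_2(Y)=\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case $Y=\bigcup_{k\in\N}F_k$, where $F_k$ is a non-empty finite subset of $J_k=(1-\frac1k,1-\frac1{k+1})$.
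Such a set has order type $\omega$.
For (d), let $F_k$ be an arithmetic progression with $2k$ terms.

For the other cases, fix integers $m_k\geq3$ and $r_k\geq1$.
For each $k$ consider a group of $m_k$ \emph{roles}.
Its \emph{schedule} lists all pairs of its roles in some order, and runs through this list $r_k$ times.
Give the roles distinct initial levels in $J_k$.
Give each entry of the schedule a positive amount, with the total of the amounts less than half the smallest gap between initial levels.
Choosing these numbers one at a time, we can make all initial levels and amounts, over all $k$, linearly independent over $\Q$.

At each entry of the schedule, the richer role of the pair gives the stated amount to the poorer one.
Let $F_k$ be the set of all levels that occur, including the initial ones.
Different roles stay in disjoint subintervals of $J_k$.
Each level in $Y$ is the initial level of a role plus a signed sum of the amounts in its first few transfers.
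By linear independence, the level determines both the role and its \emph{stage}, by which we mean the number of transfers the role has completed.

We claim that the scheduled transfers are the only transfers in $Y$.
Let $(a,d)\to(b,c)$ be a transfer.
Comparing the coefficients of the initial levels in $a+d=b+c$, we see that $a,d$ have the same roles as $b,c$, in some order.
If $a$ and $c$ share a role, then $b$ has that role too, because it lies between them.
So in every case $a,b$ have one role $i$ and $c,d$ have one role $j$.

The number $b-a$ is a signed sum of the amounts in a non-empty run of consecutive transfers of $i$.
The equal number $d-c$ is such a sum for $j$.
By linear independence the two runs consist of the same entries.
If $i=j$, this forces $\{a,b\}=\{c,d\}$, which is false.
So $i\neq j$, and every entry of the run is a transfer between $i$ and $j$.
Between two such entries, $i$ trades with a third role, since $m_k\geq3$.
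The run is therefore a single entry, and the claim follows.

Consequently, in any chain in $Y^n$, each individual keeps one role and advances one stage with each of their transfers.
Suppose that the same two individuals, with roles in group $k$, trade twice.
Then $r_k\geq2$, and in between they trade with holders of all the other roles of the group, so $n\geq m_k$.
Thus
\[
L_n(Y)\le\tbinom n2\quad\text{if, for every $k$, either $r_k=1$ or $n<m_k$.}
\]
The schedules themselves give $L_{m_k}(Y)\geq r_k\binom{m_k}2$.

For (b), take $m_k=k+2$ and $r_k=1$.
For (c), take $m_k=h+1$ and $r_k=k$.
For (a), take $m_k=3$ and $r_k=1$; each individual then takes part in at most two transfers, so $L_n(Y)\le n$.
\end{proof}

\begin{remark}
In case (a), a single SWF satisfies LA and works for all steps: use \eqref{Wphi}, with $\phi(y)$ the stage of $y$.
The index \eqref{gini} fails on this domain.
It vanishes on every stream converging to $1$, so it does not register a transfer made within $F_n$ in the $n$th block, for all $n$, when the rest of that block also lies in $F_n$.

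In case (b), each step has a Borel SWF, but no SWR combines LA with \APD{h} for any $h\ge2$.
In case (c), each step has an SWF, but a Borel one exists only for steps up to $h$.
In case (d), there is no SWF satisfying AN and \APD{h} for any $h\geq2$.
\end{remark}

Our last result shows that the step in Theorem \ref{T1} has to be fixed before the function is chosen.

\begin{proposition}\label{P2}
There is a countable generalized Sidon set $Y\subset\R$ on which no SWF satisfies \APD{h} for all $h\geq2$ simultaneously, even if AN is not required.
\end{proposition}

\begin{proof}
Let $M\geq2$ be an integer, $p<-M$ and $\theta\in(0,1)^M$.
Consider one poor individual at level $p$ and $M$ donors at level $1$, who pay the poor individual as follows.
First, donor $1$ pays $\theta_1$.
Then, for $i=1,\dots,M-1$, donor $i+1$ pays $\theta_{i+1}$, after which donor $i$ pays $1-\theta_i$.
Finally, donor $M$ pays $1-\theta_M$.
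These $2M$ payments are transfers, because the recipient's level stays negative and the donors' levels stay non-negative.
They take the donors to $0$ and the recipient to $p+M$.
Apart from $0$ and $1$, the levels used form the set
\[
B(p,\theta)=\{p,\ p+M\}\cup\{1-\theta_i,\ p+i-1+\theta_i:1\le i\le M\}\cup\{p+i-1+\theta_i+\theta_{i+1}:1\le i<M\}.
\]
After the reflection $y\mapsto3-y$, the same scheme lets one rich individual raise $M$ others from $2$ to $3$.

For $k\in\N$, put $M_k=2^k$, and choose $p_k,\bar p_k<-M_k$ and $\theta^k,\bar\theta^k\in(0,1)^{M_k}$.
We choose them so that all these numbers, together with $1$, are linearly independent over $\Q$.
Let
\[
Y=\{0,1,2,3\}\cup\bigcup_{k\in\N}\Big(B(p_k,\theta^k)\cup\big(3-B(\bar p_k,\bar\theta^k)\big)\Big).
\]

To count the representations of a sum $s$, expand it in these independent numbers.
Each coordinate of a $\theta^k$ or $\bar\theta^k$ occurs in at most four elements of $Y$.
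So if one of these coordinates occurs in $s$, there are at most four representations.
Otherwise every representation is of one of two kinds.
\begin{itemize}
\item The coordinates cancel. The summands are then $1-\theta^k_i$ and $p_k+i-1+\theta^k_i$, or the corresponding reflected pair. The sums $p_k+i$ and $6-\bar p_k-i$ are all distinct, so there is at most one representation of this kind.
\item Neither summand contains such a coordinate. Among these elements, each $p_k$ and each $\bar p_k$ occurs in two, with the same sign. If one of them occurs in $s$, there are at most two representations of this kind. If none does, both summands lie in $\{0,1,2,3\}$, and again there are at most two.
\end{itemize}
So $Y$ is a generalized Sidon set.

Put $f_k=(p_k,3-\bar p_k)$ and $f_k'=(p_k+M_k,3-\bar p_k-M_k)$.
Then $f_k\to f'_k$ is a single transfer.
By construction, there is also a chain of length $4M_k$ that turns $f_k$ into $f_k'$ while turning $M_k$ pairs $(1,2)$ into $(0,3)$.

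Enumerate $Q$ as $q_1,q_2,\dots$, and regard a stream as a sequence of pairs indexed by $n\in\N$.
For $0<t<1$, define $x^t$ and $y^t$ as follows.
For odd $n$, the $n$th pair is $(0,3)$ in $x^t$ and $(1,2)$ in $y^t$.
If $n$ is an odd multiple of $2^k$ with $k\geq1$, then in both streams the $n$th pair is $f'_k$ when $q_k<t$, and $f_k$ otherwise.

Consider an SWO satisfying \APD{h} for all $h\ge 2$.
Step $2$ gives $x^t\prec y^t$.
Let $t<t'$, and choose $k$ with $t\le q_k<t'$.
Every block of length $h=2^{k+2}$ contains $M_k$ pairs with odd index, and exactly one pair whose index is an odd multiple of $2^k$.
Starting from $y^t$, run the above chain simultaneously in all these blocks.
By $4M_k$ applications of \APD{h}, we reach a stream $z\succ y^t$.

The streams $z$ and $x^{t'}$ differ only at the pairs indexed by odd multiples of $2^j$, where $j\neq k$ and $t\le q_j<t'$.
There $z$ has $f_j$ and $x^{t'}$ has $f'_j$.
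The set of these indices has density $\sum_j2^{-j-1}>0$; the density exists because the multiples of $2^J$ have density $2^{-J}\to0$.
So step $2$ gives $z\prec x^{t'}$.
Hence $x^t\prec y^t\prec x^{t'}$, and Lemma \ref{L1} applies.
\end{proof}

\section{Conclusions}\label{s5}

For every step $h\geq2$, anonymity and the fixed-step asymptotic Pigou-Dalton principle are representable exactly on the generalized Sidon sets.
On Borel domains, a Borel representation exists exactly when $L_h(Y)$ is finite, and it is then given by formula \eqref{Wl}.
L\'evy anonymity can be added exactly when $L_n(Y)$ grows at most linearly.
All the cases occur among bounded domains of order type $\omega$, so the order type of $Y$ does not decide the matter.

We have not characterized the domains on which one SWF satisfies the transfer principle for all steps simultaneously, with AN but not necessarily LA.
Linear growth of $L_n(Y)$ is sufficient by Theorem \ref{T3}.
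The generalized Sidon property is necessary by Theorem \ref{T1}, and it is not sufficient by Proposition \ref{P2}.
The exact condition remains open.

\end{document}
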